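# A short proof and a correction of Taupin's rate theorem in the nonlinear structural errors-in-variables model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taupin (2001) bounded the rate of convergence of a modified least squares estimator in nonlinear regression with Gaussian measurement error. We obtain consistency and a rate together from one quadratic inequality, using only second moments and Bernstein's inequality. We work under her assumptions, with the conditions on the deconvolution kernel taken uniformly in the parameter. Our bound replaces one of her remainder terms by a product of two nonparametric errors. A change is unavoidable, since we show that the published bound fails for linear regression with an admissible bandwidth. It follows from ours whenever the new term is dominated, as it is in her polynomial, exponential and trigonometric examples.

*AMS subject classifications.* Primary 62J02, 62F12; secondary 62G05, 62G20.

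*Key words and phrases.* Errors-in-variables, deconvolution, semiparametric estimation, least squares, nonlinearity bias.

## 1. Introduction

We observe $n$ independent copies $(Y_i,Z_i)$ of

$$Y=f_{\beta^0}(X)+\xi,\qquad Z=X+\varepsilon .$$

The variables $X,\xi,\varepsilon$ are independent and hidden. The error $\xi$ is centered Gaussian, $\varepsilon$ has the standard Gaussian density $\eta$, and $X$ has an unknown density $g$. The parameter $\beta^0$ is interior to a compact set $\Theta\subset\mathbb R^m$.

When $g$ lies in a parametric family, Hsiao [7] estimates $\beta^0$ by regressing $Y$ on $\mathbb E[f_\beta(X)\mid Z]$. Taupin [13] treats an arbitrary $g$ by estimating this conditional expectation through Fourier deconvolution. Her method was extended to autoregression in [5]. Butucea and Taupin [2] later introduced a more tractable criterion, which defines a different estimator.

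The main result of [13], Theorem 3.2, states that

$$\widehat\beta-\beta^0=O_p\big(\delta_{1,n}+n^{-1/2}+\delta_{2,n}\big),\tag{1.1}$$

with $\delta_{1,n}$ and $\delta_{2,n}$ recalled in Section 3. Its proof uses chaining, Talagrand's inequality, sup-norm rates for density estimation and $U$-statistics of order three. It also needs the limit law of an oracle estimator, a separate consistency theorem and convergence of the Hessian. We know of no other proof.

The proof below uses none of these tools. The leave-one-out construction lets us condition on the point where a function is estimated, so no supremum over that point is needed. A comparison of the criterion at $\widehat\beta$ and at $\beta^0$ reduces both consistency and the rate to a bound on the score at $\beta^0$. Each term of the score is then handled by one variance calculation or by the Cauchy–Schwarz inequality.

Our statement departs from the published one in two respects.

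1. **The bound (1.1) is false for some admissible bandwidths** (Proposition 3.1). We prove it with $\delta_{2,n}$ replaced by a term $\delta_{3,n}$, whose order is attained in our counterexample. Corollary 3.1 recovers (1.1) when this term is dominated.
2. **We take the conditions on the deconvolution kernel uniformly in $\beta$**, and over its whole frequency range. The proof in [13] uses them in this way, although they are printed for each $\beta$ separately. We do not prove the theorem under the purely pointwise reading. Remark 3.1 gives cases where the uniformity is automatic.

The ingredients are classical. Comparing values of the criterion is the "basic inequality" of least squares [14], and the uniform law of large numbers is used as in [8]. Splitting a plug-in score into linear and quadratic parts follows [9], and conditioning on the regressors is as in [12]. The variance calculation is Hoeffding's [6], applied to leave-one-out kernel estimators in [11]. The effect behind our counterexample is known for other estimators as nonlinearity bias [3, 4, 10].

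Section 2 recalls the estimator, Section 3 states the results and Section 4 returns to the examples of [13]. The proofs are in Section 5, and one lemma on leave-one-out averages is in the Appendix.

## 2. Construction of the estimator

**Notation.** We write $u^\star(t)=\int e^{itx}u(x)\,dx$. The weight $W\ge0$ is bounded and has compact support $S$. The density $h=\eta*g$ of $Z$ is continuous and positive. For a function $\phi$ and $z\in S$, put

$$T_{\phi,z}(x)=\phi(x)\eta(z-x),\qquad \Gamma_\phi(z)=\int T_{\phi,z}(x)g(x)\,dx,\qquad \Phi_\phi(z)=\frac{\Gamma_\phi(z)}{h(z)} .$$

Thus $\Phi_\phi(z)=\mathbb E[\phi(X)\mid Z=z]$. We abbreviate $f_{\beta^0}$ to $f$, write $f^{(1)}$ for the gradient in $\beta$ at $\beta^0$, and set $\zeta=Y-\Phi_f(Z)$. The letter $A$ denotes a constant that may change from line to line.

### 2.1. The numerator

Let $C_n\to\infty$. Let $K\in L_2(\mathbb R)$ be real and even, with $K^\star=1$ on $[-1,1]$ and $|K^\star|\le\mathbf 1_{[-2,2]}$. Define

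$$G_n(x)=\frac1{2\pi}\int e^{itx+t^2/2}K^\star(t/C_n)\,dt,\qquad \mathscr X_\phi(z,y)=\int T_{\phi,z}(x)\,G_n(x-y)\,dx .$$

The function $G_n$ is real, and $|G_n|\le Ae^{2C_n^2}$. The numerator is estimated by

$$\widehat\Gamma_\phi(Z_i)=\frac1{n-1}\sum_{j\ne i}\mathscr X_\phi(Z_i,Z_j).$$

By Fubini's theorem this is the estimator (2.7) of [13].

### 2.2. The denominator

The kernel $V(x)=(\cos x-\cos2x)/(\pi x^2)$ is bounded and integrable, with $0\le V^\star\le1$ and $V^\star=1$ on $[-1,1]$. Put

$$V_n(x)=\sqrt{\log n}\;V\big(x\sqrt{\log n}\big),\qquad \widehat h(Z_i)=\frac1{n-1}\sum_{j\ne i}V_n(Z_i-Z_j).$$

### 2.3. The criterion

With $\widehat\Phi_\phi=\widehat\Gamma_\phi/\widehat h$, the estimator $\widehat\beta$ is any measurable minimizer over $\Theta$ of

$$S_n(\beta)=\frac1n\sum_{i=1}^nW(Z_i)\big[Y_i-\widehat\Phi_{f_\beta}(Z_i)\big]^2 .$$

It is defined arbitrarily if $\widehat h(Z_i)=0$ for some $Z_i\in S$. The probability of this event will be seen to tend to zero.

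## 3. Asymptotic properties

### 3.1. The numerator and the denominator

Let $\overline\Gamma_\phi(z)=\mathbb E\,\mathscr X_\phi(z,Z)$, which depends on $n$. We use three seminorms, all suprema in $z$ being over $S$:

$$b_n(\phi)=\sup_z|\overline\Gamma_\phi(z)-\Gamma_\phi(z)|,\qquad s_n^2(\phi)=\sup_z\mathbb E\,\mathscr X_\phi^2(z,Z),\qquad N_n(\phi)=\sup_{z,y}|\mathscr X_\phi(z,y)| .$$

For a vector $\phi$ we take the maximum over its coordinates.

Suppose that $T_{\phi,z}$ and $T^\star_{\phi,z}$ are integrable. Since $\mathbb Ee^{-itZ}=e^{-t^2/2}g^\star(-t)$, Fourier inversion gives

$$\overline\Gamma_\phi(z)-\Gamma_\phi(z)=\frac1{2\pi}\int T^\star_{\phi,z}(t)\,[K^\star(t/C_n)-1]\,g^\star(-t)\,dt .$$

Hence

$$b_n(\phi)\le B_n(\phi):=\sup_z\int_{|t|\ge C_n}|T^\star_{\phi,z}(t)|\,dt .$$

In the same way, $|h^\star(t)|\le e^{-t^2/2}$ gives, for $n\ge3$,

$$\|V_n*h-h\|_\infty\le n^{-1/2},\qquad\text{while}\qquad \|V_n\|_\infty\le A\sqrt{\log n}.\tag{3.1}$$

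For comparison we recall the quantities used in [13]. They are $\sigma_n=2\pi s_n$ and

$$M_n(\phi)=C_n\sup_{z,\,|t|\le C_n}e^{t^2/2}|T^\star_{\phi,z}(t)|,\qquad D_n(\phi)=C_n\sup_{z,\,|t|\le C_n}e^{t^2/2}|\partial_zT^\star_{\phi,z}(t)| .$$

Assumption (A5) of [13] requires $\sigma_n^2+M_n=o(n/\log n)$ and $D_n=o(n^{3/2}\sigma_n\sqrt{\log n})$. The terms in (1.1) are

$$\delta_{1,n}=\frac{\Lambda_n}{\sqrt n}+B_n(f),\qquad \Lambda_n^2=\mathbb E\left|\mathbb E\Big[\frac{W(Z_1)}{h(Z_1)}\Phi_{f^{(1)}}(Z_1)\,\mathscr X_f(Z_1,Z_2)\,\Big|\,Z_2\Big]\right|^2,$$

$$\delta_{2,n}=n^{-3/2}M_n(f)M_n(f^{(1)})+o\big(n^{-3/2}M_n(f)(\log n)^{5/4}\sqrt{\log\log n}\big).$$

### 3.2. Consistency and rate of $\widehat\beta$

Let $\mathcal F$ consist of the functions $f_\beta$, $\beta\in\Theta$, and their partial derivatives in $\beta$ of orders one and two.

**Assumptions.**

**(H1)** For each $x$, the map $\beta\mapsto f_\beta(x)$ is twice continuously differentiable. For $\phi\in\mathcal F$ and $z\in S$, the functions $T_{\phi,z}$ and $T^\star_{\phi,z}$ are integrable. For each partial derivative $\partial$ of order one or two and each $z\in S$, the function $\sup_\beta|\partial f_\beta(\cdot)|\,\eta(z-\cdot)$ is integrable.

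**(H2)** $\mathbb E[W(Z)\zeta^2]<\infty$.

**(H3)** $\mathbb E[W(Z)(\Phi_{f_\beta}-\Phi_f)^2(Z)]>0$ for $\beta\ne\beta^0$, and the matrix $\mathbb E[W(Z)\Phi_{f^{(1)}}(Z)\Phi_{f^{(1)}}(Z)^T]$ is positive definite.

**(H4)** $\sup_{\phi\in\mathcal F}b_n(\phi)\to0$ and $\sup_{\phi\in\mathcal F}[s_n^2(\phi)+N_n(\phi)]=o(n/\log n)$.

If $\Theta$ is not convex, we require (H1) and (H4) on a finite union of compact convex sets covering $\Theta$, so that the mean value theorem is available.

In the numbering of [13], (H1) is part of (A4), (A6) and (A11), where (A4) is understood for every function subject to (A5). Assumption (H2) follows from (A7), and (H3) restates (A9) and (A10). We need no third derivative and no condition on $D_n$.

**Remark 3.1.** Assumption (H4) is the uniform version of the first part of (A5), together with the property $B_n=o(1)$ used throughout [13]. Uniformity in $\beta$ is what (6.5) and step (iii) of Section 6.3 of that paper rely on. We write $N_n$ in place of $M_n$ because the role of $M_n$ there is to bound $|\mathscr X_\phi|$. One has $N_n\le M_n$ once the supremum over $t$ covers the support of $K^\star(\cdot/C_n)$.

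Uniformity in $\beta$ is no restriction when $f_\beta$ is linear in $\beta$. Moreover, (H4) follows from (H1) if $g$ is bounded, $K$ is integrable and $C_n^2\le\alpha\log n$ with $\alpha<1/4$. Indeed, (5.1) below then gives $s_n\le N_n\le An^{2\alpha}$. The bias is at most $\int\overline T\,|K_n*g-g|$, where $K_n=C_nK(C_n\cdot)$, and this tends to zero by dominated convergence.

Define

$$\tau_n=\frac{1+\Lambda_n}{\sqrt n}+b_n(f),\qquad \delta_{3,n}=\frac{s_n(f)}{\sqrt n}\left[\frac{s_n(f^{(1)})}{\sqrt n}+b_n(f^{(1)})\right].$$

**Theorem 3.1.** *Under* (H1)–(H4), *the estimator $\widehat\beta$ is consistent and $\widehat\beta-\beta^0=O_p(\tau_n+\delta_{3,n})$. In particular,*

$$\widehat\beta-\beta^0=O_p\big(\delta_{1,n}+n^{-1/2}+\delta_{3,n}\big).$$

Jensen's inequality gives $\Lambda_n\le As_n(f)$, and the bracket in $\delta_{3,n}$ tends to zero by (H4). This yields the following.

**Corollary 3.1.** *Under* (H1)–(H4),

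$$\widehat\beta-\beta^0=O_p\big(n^{-1/2}+s_n(f)/\sqrt n+B_n(f)\big).$$

*If moreover $\delta_{3,n}=O(n^{-1/2})$ or $s_n(f)/\sqrt n=O(\delta_{1,n})$, then* (1.1) *holds, even without the term $\delta_{2,n}$.*

The next result shows that $\delta_{3,n}$ cannot be omitted.

**Proposition 3.1.** *Let $f_\beta(x)=\beta x$, $\Theta=[1/2,2]$, $\beta^0=1$ and $g=\eta$. Let $W\not\equiv0$ and $K^\star$ be infinitely differentiable, and take $C_n=n^{1/4}$. Then* (H1)–(H4) *and the hypotheses of Theorem 3.2 of* [13] *hold, and $\delta_{1,n}+\delta_{2,n}=O(n^{-1/2})$. However, $\delta_{3,n}\asymp n^{-1/4}$, and for some $a>0$,*

$$\liminf_{n\to\infty}\mathbb P\big(\widehat\beta-\beta^0\le-an^{-1/4}\big)>0 .$$

**Remark 3.2.** The missing term can be traced in [13]. The bound on $A_2$ in Section 6.3 of that paper contains a remainder $o_p(\sigma_n(f)/\sqrt n)$, which need not be $O_p(\delta_{1,n})$ and is absent from (1.1). Since $\delta_{3,n}=o(\sigma_n(f)/\sqrt n)$, Theorem 3.1 implies the bound obtained by keeping that remainder.

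## 4. Applications

We check (H4) and the size of $\delta_{3,n}$ in the examples of [13], assuming (H1)–(H3).

**Example (Polynomials, exponentials and sums of cosines).** For these families the Gaussian integral $T^\star_{\phi,z}$ is explicit. For some $p$ it satisfies $|T^\star_{\phi,z}(t)|\le Ae^{p|t|-t^2/2}$ on $\mathcal F\times S$. The choices made in [13] have $\log n\le C_n^2\le2\log n$. Uniformly on $\mathcal F$ we then get $s_n\le N_n\le n^{o(1)}$ and $B_n\le n^{-1/2+o(1)}$. Thus (H4) holds, $\delta_{3,n}\le n^{-1+o(1)}$, and (1.1) is valid.

**Example (Functions analytic in a strip).** Suppose that $|T^\star_{\phi,z}(t)|\le Ae^{-\gamma|t|}$ on $\mathcal F\times S$ for some $\gamma>0$. Take $K^\star=\mathbf 1_{[-1,1]}$ and $C_n=\sqrt{\log n}$. Then $N_n/\sqrt n+B_n\le Ae^{-\gamma C_n}$ uniformly on $\mathcal F$, so (H4) holds. Corollary 3.1 gives $\widehat\beta-\beta^0=O_p(e^{-\gamma\sqrt{\log n}})$, the rate of Corollary 4.1 in [13].

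## 5. Proofs

We take $\Theta$ convex; Remark 5.1 covers the general case. For arrays indexed by the $i$ such that $Z_i\in S$, write

$$\langle u,v\rangle_n=\frac1n\sum_iW(Z_i)u_iv_i,\qquad \|u\|_n^2=\langle u,u\rangle_n,\qquad |u|_\infty=\max_i|u_i| .$$

A function on $S$ is identified with the array of its values at the $Z_i$. For a bounded kernel $k$ on $S\times\mathbb R$, put

$$\bar k(z)=\mathbb E\,k(z,Z),\qquad k^\circ_i=\frac1{n-1}\sum_{j\ne i}\big[k(Z_i,Z_j)-\bar k(Z_i)\big].$$

Regarding $V_n$ as the kernel $V_n(z-y)$, we have $\widehat\Gamma_\phi=\overline\Gamma_\phi+\mathscr X_\phi^\circ$ and $\widehat h=V_n*h+V_n^\circ$.

### 5.1. Difference quotients

For $\beta\ne\beta^0$ and $d=\beta-\beta^0$, set

$$q_\beta=\frac{f_\beta-f}{|d|},\qquad r_\beta=\frac{f_\beta-f-d^Tf^{(1)}}{|d|^2}.$$

Let $\mathcal G$ consist of $\mathcal F$ and all the $q_\beta$ and $r_\beta$.

**Lemma 5.1.** *Assumption* (H4) *holds with $\mathcal G$ in place of $\mathcal F$. The set $\{\Phi_\phi:\phi\in\mathcal G\}$ is relatively compact in $C(S)$, and*

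$$c:=\inf_{\beta\ne\beta^0}\mathbb E[W(Z)\Phi^2_{q_\beta}(Z)]>0 .$$

*Proof.* Let $z_-=\min S$ and $z_+=\max S$. Monotonicity of $z\mapsto e^{zx}$ gives $\eta(z-x)\le A[\eta(z_--x)+\eta(z_+-x)]$ for $z\in S$. By (H1) and the mean value theorem in $\beta$,

$$\overline T:=\sup_{\phi\in\mathcal F,\,z\in S}|T_{\phi,z}|\quad\text{is integrable.}\tag{5.1}$$

Let $\phi$ be $f_\beta$ or a given partial derivative of it. Since $G_n$ is bounded, dominated convergence shows that $\overline\Gamma_\phi(z)$ is continuous in $(\beta,z)$. So is its uniform limit $\Gamma_\phi(z)$. Hence $\{\Phi_\phi:\phi\in\mathcal F\}$ is bounded and equicontinuous.

With $e=d/|d|$, Taylor's formula reads

$$q_\beta=\int_0^1e^T\nabla f_{\beta^0+td}\,dt,\qquad r_\beta=\int_0^1(1-t)\,e^T\nabla^2f_{\beta^0+td}\,e\,dt .$$

By (5.1) and Fubini's theorem, the linear maps $\phi\mapsto\mathscr X_\phi$ and $\phi\mapsto\overline\Gamma_\phi$ commute with these integrals. Letting $n\to\infty$ shows that $\phi\mapsto\Gamma_\phi$ does too. By Minkowski's inequality, the bounds on the three seminorms pass from $\mathcal F$ to $\mathcal G$ up to a constant factor. Boundedness and equicontinuity pass likewise, and the Arzelà–Ascoli theorem gives compactness.

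Finally, $\Phi_{q_\beta}=e^T\Phi_{f^{(1)}}+|d|\Phi_{r_\beta}$, and the last term is uniformly $O(|d|)$. By the second part of (H3), $\mathbb E[W\Phi_{q_\beta}^2]$ is bounded away from zero near $\beta^0$. Elsewhere on the compact set $\Theta$ it is continuous and positive, by the first part. ∎

Apply Lemma A.1(c) with a union bound. By Lemma 5.1 and (3.1), for any deterministic $\mathcal G_n\subset\mathcal G$ of cardinality polynomial in $n$,

$$|\widehat h-h|_\infty=o_p(1),\qquad \max_{\phi\in\mathcal G_n}\Big(|\widehat\Gamma_\phi-\Gamma_\phi|_\infty+|\widehat\Phi_\phi-\Phi_\phi|_\infty\Big)=o_p(1).\tag{5.2}$$

For the ratio we used $\min_Sh>0$, which also gives $|1/\widehat h|_\infty=O_p(1)$.

### 5.2. The score

Let $\Psi_n=\langle Y-\widehat\Phi_f,\widehat\Phi_{f^{(1)}}\rangle_n\in\mathbb R^m$. Fix a coordinate $\dot f$ of $f^{(1)}$, and put

$$u=\widehat\Gamma_f-\Gamma_f,\qquad \dot u=\widehat\Gamma_{\dot f}-\Gamma_{\dot f},\qquad v=\widehat h-h .$$

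**Lemma 5.2.** *We have*

$$\langle Y-\widehat\Phi_f,\widehat\Phi_{\dot f}\rangle_n=-\langle u/h,\dot u/h\rangle_n+O_p(\tau_n).\tag{5.3}$$

*Consequently $\Psi_n=O_p(\tau_n+\delta_{3,n})$.*

*Proof.* Put $\kappa_n=\sqrt{(\log n)/n}$. By Lemma A.1(a) and (3.1),

$$\|u\|_n=O_p\Big(\frac{s_n(f)}{\sqrt n}+b_n(f)\Big),\qquad \|\dot u\|_n=O_p\Big(\frac{s_n(\dot f)}{\sqrt n}+b_n(\dot f)\Big),\qquad \|v\|_n=O_p(\kappa_n).\tag{5.4}$$

The Cauchy–Schwarz inequality gives $\langle u/h,\dot u/h\rangle_n=O_p(\delta_{3,n}+b_n(f))$, so it suffices to prove (5.3). We shall use that $\kappa_ns_n(\phi)\to0$ for $\phi\in\mathcal F$, by (H4).

Since $Y-\widehat\Phi_f=\zeta-(u-\Phi_fv)/\widehat h$, the remainder in (5.3) is exactly $I_1-I_2-I_3+I_4$, where

$$I_1=\langle\zeta,\widehat\Phi_{\dot f}\rangle_n,\qquad I_2=\big\langle u-\Phi_fv,\ \widehat\Gamma_{\dot f}\,(\widehat h^{-2}-h^{-2})\big\rangle_n,$$

$$I_3=\langle u,\Phi_{\dot f}/h\rangle_n,\qquad I_4=\langle v,\Phi_f\widehat\Gamma_{\dot f}/h^2\rangle_n .$$

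*Control of $I_1$.* Given $Z_1,\dots,Z_n$, the $\zeta_i$ are independent and centered, and $\widehat\Phi_{\dot f}$ is fixed. Hence, by (5.2) and (H2),

$$\mathbb E[I_1^2\mid Z_1,\dots,Z_n]\le\frac{|\widehat\Phi_{\dot f}|^2_\infty}{n^2}\sum_iW^2(Z_i)\,\mathbb E[\zeta_i^2\mid Z_i]=O_p(1/n).$$

The conditional Chebyshev inequality gives $I_1=O_p(n^{-1/2})$.

*Control of $I_2$.* By (5.2), $|I_2|\le O_p(1)(\|u\|_n+\|v\|_n)\|v\|_n$. By (5.4), this is

$$O_p\big(\kappa_ns_n(f)/\sqrt n+\kappa_nb_n(f)+\kappa_n^2\big)=O_p(\tau_n).$$

*Control of $I_3$.* Replacing $u$ by $\mathscr X_f^\circ$ costs $O(b_n(f))$. Lemma A.1(b) with $F=\Phi_{\dot f}/h$ bounds what remains by $O_p(\Lambda_n/\sqrt n+s_n(f)/n)$. Thus $I_3=O_p(\tau_n)$.

*Control of $I_4$.* By Lemma A.1(a) and the Cauchy–Schwarz inequality, replacing $\widehat\Gamma_{\dot f}$ by $\overline\Gamma_{\dot f}$ costs $O_p(\kappa_ns_n(\dot f)/\sqrt n)=o_p(n^{-1/2})$. The function $F_n=\Phi_f\overline\Gamma_{\dot f}/h^2$ is deterministic and bounded uniformly in $n$. By (3.1), replacing $v$ by $V_n^\circ$ then costs $O(n^{-1/2})$. We are left with $\langle F_n,V_n^\circ\rangle_n$. For every $y$,

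$$\big|\mathbb E[W(Z)F_n(Z)V_n(Z-y)]\big|\le\|WF_nh\|_\infty\|V\|_1,$$

so Lemma A.1(b) shows that this term is $O_p(n^{-1/2})$. ∎

### 5.3. Proof of Theorem 3.1

Choose a deterministic set $\Theta_n\subset\Theta$ of $O(n^{2m})$ points such that every point of $\Theta$ is within $n^{-2}$ of it. For $\beta\in\Theta_n\setminus\{\beta^0\}$ and $d=\beta-\beta^0$, linearity gives

$$\widehat\Phi_{f_\beta}-\widehat\Phi_f=|d|\,\widehat\Phi_{q_\beta}=d^T\widehat\Phi_{f^{(1)}}+|d|^2\,\widehat\Phi_{r_\beta}.$$

Expanding the square, we obtain

$$S_n(\beta)-S_n(\beta^0)=|d|^2\Big(\|\widehat\Phi_{q_\beta}\|_n^2-2\langle Y-\widehat\Phi_f,\widehat\Phi_{r_\beta}\rangle_n\Big)-2d^T\Psi_n .$$

By (5.2) and $\|\zeta\|_n=O_p(1)$, the expression in parentheses equals

$$\|\Phi_{q_\beta}\|_n^2-2\langle\zeta,\Phi_{r_\beta}\rangle_n+o_p(1),$$

uniformly over these $\beta$. By Lemma 5.1, the functions $\Phi_{q_\beta}$ and $\Phi_{r_\beta}$ lie in finitely many balls of $C(S)$ of any prescribed radius. The law of large numbers therefore applies uniformly to both terms. The first has mean at least $c$, and the second has mean zero. So, with probability tending to one,

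$$S_n(\beta)-S_n(\beta^0)\ge\frac c2|\beta-\beta^0|^2-2|\Psi_n|\,|\beta-\beta^0|\qquad\text{for all }\beta\in\Theta_n.\tag{5.5}$$

Let $\widetilde\beta\in\Theta_n$ be within $n^{-2}$ of $\widehat\beta$. By the mean value theorem and (H4),

$$|\widehat\Phi_{f_{\widetilde\beta}}-\widehat\Phi_{f_{\widehat\beta}}|_\infty\le An^{-2}\,|1/\widehat h|_\infty\sup_{\phi\in\mathcal F}N_n(\phi)=o_p(1/n).$$

Since $S_n(\widehat\beta)\le S_n(\beta^0)=O_p(1)$, it follows that $S_n(\widetilde\beta)\le S_n(\beta^0)+o_p(1/n)$. Inserting this in (5.5) gives, with probability tending to one,

$$|\widehat\beta-\beta^0|\le\frac4c|\Psi_n|+\sqrt{\frac2{cn}}+n^{-2}.$$

Lemma 5.2 now yields the rate. The rate tends to zero by (H4) and $\Lambda_n\le As_n(f)$, which proves consistency. ∎

**Remark 5.1.** Suppose that $\Theta$ is not convex but is covered by compact convex sets $\Theta^1,\dots,\Theta^J$ on which (H1) and (H4) hold. Prove (5.1) on each $\Theta^j$, and choose the grid and $\widetilde\beta$ within each $\Theta\cap\Theta^j$. In Lemma 5.1, use Taylor's formula only in a ball around $\beta^0$. Outside that ball, $q_\beta$ and $r_\beta$ are combinations of at most $m+2$ members of $\mathcal F$ with bounded coefficients. Nothing else changes.

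### 5.4. Proof of Proposition 3.1

Here $f(x)=f^{(1)}(x)=x$ and $\Phi_f(z)=z/2$, and the second derivative in $\beta$ vanishes. The smoothness, moment and identifiability assumptions of both papers are immediate. The kernel $K$ is a Schwartz function. With $K_n=C_nK(C_n\cdot)$,

$$T^\star_{f,z}(t)=(z+it)e^{itz-t^2/2},\qquad \mathscr X_f(z,y)=zK_n(z-y)+K_n'(z-y).$$

A change of variable gives, uniformly on $S$,

$$\mathbb E\,\mathscr X_f^2(z,Z)=C_n^3\int\Big[K'(w)+\frac{zK(w)}{C_n}\Big]^2h\Big(z-\frac w{C_n}\Big)\,dw\ \sim\ C_n^3\,h(z)\|K'\|_2^2 .\tag{5.6}$$

Hence $s_n^2(f)\asymp n^{3/4}$. The explicit formulas also give $M_n(f)+N_n(f)=O(n^{1/2})$ and $D_n(f)=O(n^{3/4})$, and $B_n(f)$ decreases faster than any power of $n$. So (H4) and (A5) hold, and $\widehat\beta$ is consistent by Theorem 3.1. Furthermore $\delta_{2,n}=O(n^{-1/2})$ and $\delta_{3,n}\asymp n^{-1/4}$.

Put $\omega(z)=zW(z)/2$. After an integration by parts, the conditional expectation in $\Lambda_n$ equals

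$$\int[z\omega(z)-\omega'(z)]\,K_n(z-Z_2)\,dz,$$

which is bounded uniformly in $n$. Thus $\delta_{1,n}$ and $\tau_n$ are $O(n^{-1/2})$.

The criterion is quadratic in $\beta$, and $\widehat\beta$ is interior with probability tending to one. On that event $\widehat\beta-1=\Psi_n/\|\widehat\Phi_f\|_n^2$, and the denominator converges in probability to $\mathbb E[W(Z)Z^2/4]>0$. Since $\dot u=u$, formula (5.3) becomes

$$\Psi_n=-Q_n+O_p(n^{-1/2}),\qquad Q_n=\|\mathscr X_f^\circ/h\|_n^2 .$$

By (5.6) and the boundedness of $\overline\Gamma_f$, we have $\mathbb EQ_n\asymp n^{-1/4}$. Apply Jensen's inequality to the average over $i$, and then, given $Z_i$, the formula for the fourth moment of a sum of independent centered variables. This gives

$$\mathbb EQ_n^2\le A\left[\frac{s_n^4(f)}{n^2}+\frac{N_n^2(f)s_n^2(f)}{n^3}\right]=O(n^{-1/2}).$$

By the Paley–Zygmund inequality,

$$\mathbb P\big(Q_n\ge\tfrac12\mathbb EQ_n\big)\ge\frac{(\mathbb EQ_n)^2}{4\,\mathbb EQ_n^2},$$

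and the right-hand side is bounded away from zero. The conclusion follows. ∎

## Appendix

**Lemma A.1.** *Let $k$ be a measurable kernel on $S\times\mathbb R$ with $|k|\le N$ and $\sup_{z\in S}\mathbb E\,k^2(z,Z)\le s^2$.*

(a) *We have $\mathbb E\|k^\circ\|_n^2\le\|W\|_\infty s^2/(n-1)$.*

(b) *Let $F$ be bounded and deterministic, and put $L(y)=\mathbb E[W(Z)F(Z)k(Z,y)]$. Then*

$$\mathbb E\langle F,k^\circ\rangle_n^2\le\frac{\mathbb EL^2(Z)}n+\frac{2\|WF\|_\infty^2s^2}{n(n-1)} .$$

(c) *For every $\epsilon>0$,*

$$\mathbb P(|k^\circ|_\infty>\epsilon)\le2n\exp\left\{-\frac{(n-1)\epsilon^2}{2s^2+2N\epsilon}\right\}.$$

*Proof.* Given $Z_i$, the variable $k_i^\circ$ is the mean of $n-1$ independent centered variables, each bounded by $2N$ and of variance at most $s^2$. This gives (a).

Bernstein's inequality [1, Chapter 2] states that the mean of $\ell$ independent centered variables, bounded by $M$ and of variance at most $s^2$, exceeds $\epsilon$ in absolute value with probability at most $2\exp\{-\ell\epsilon^2/(2s^2+2M\epsilon/3)\}$. A union bound over $i$ gives (c).

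For (b), put $\psi_{ij}=W(Z_i)F(Z_i)[k(Z_i,Z_j)-\bar k(Z_i)]$, so that

$$\langle F,k^\circ\rangle_n=\frac1{n(n-1)}\sum_{i\ne j}\psi_{ij}.$$

Since $\mathbb E[\psi_{ij}\mid Z_i]=0$, the product $\psi_{ij}\psi_{i'j'}$ has mean zero unless $j'=j$ or $(i',j')=(j,i)$. The $n(n-1)(n-2)$ products with $j'=j$ and $i'\ne i$ have mean $\operatorname{Var}L(Z)$. Each of the other $2n(n-1)$ products has mean at most $\mathbb E\psi_{12}^2\le\|WF\|_\infty^2s^2$. Summing proves (b). ∎
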